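# The Single-Speed Vehicle Platooning Problem on Planar Networks: Approximability and Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely fuel-optimal platoon routings can be approximated when all trucks drive at one speed and a following truck uses a fraction $\eta$ of its normal fuel. Our main result concerns trucks with a common start and arbitrary hard deadlines on a directed planar or minor-free network. We prove that a local search rerouting a constant number of trucks at a time finds a near-optimal routing in polynomial time. Its excess cost is at most $\varepsilon$ times the optimum's savings, measured before detours are deducted. For fixed $\eta$, this gives a polynomial-time approximation scheme. With different starts, we show that no such scheme exists unless P = NP, even on series-parallel networks without deadlines. We also give a randomized $\left(\frac{1+\eta}{2\eta}+\varepsilon\right)$-approximation for different starts, assuming fixed $\eta$, no deadlines, a symmetric planar network, and a longest trip within a fixed multiple of the average. Under the same assumptions, the ratio becomes $1+\varepsilon$ if every trip starts or ends at a depot and trucks outnumber depots by a sufficiently large constant factor.

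*Keywords:* Vehicle Platooning, Approximation Algorithms, Local Search, Planar Graphs

## 1. Introduction

A truck that closely follows another burns less fuel. Larsson, Sennton, and Larson (2015) formalized the problem of routing a fleet to exploit this effect. They proved it NP-hard, even on planar networks when the trucks share a start and have deadlines. Their experiments revealed two phenomena that NP-hardness does not explain. A simple local search usually brought heuristic routings close to the optimum, and instances with one start were far easier than instances with different starts.

Much of the subsequent work develops integer programs and heuristics (van de Hoef et al., 2017; Luo and Larson, 2020). Guarantees are known for two trucks (Xu et al., 2022) and for certain instances with fixed routes on trees (Luo, 2022). On general networks the problem is APX-hard; see Xu et al. (2022). Sending every truck along a shortest path gives the ratio $1/\eta$, although it may save nothing. We know of no earlier approximation scheme that chooses routes for an unbounded number of platooning trucks on planar networks.

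The closest algorithmic results come from network design. With one start, symmetric lengths, and no deadlines, platooning is the uniform cost-distance problem, which has a 2.05-approximation on general graphs (Foos et al., 2023). Planar directed Steiner tree, corresponding to the harder limit $\eta=0$, has a logarithmic approximation (Friggstad and Mousavi, 2023). Its extensions to length constraints allow those constraints to be violated (Chekuri and Jain, 2026; Hershkowitz et al., 2026). Becker et al. (2019) give an approximation scheme for bounded-capacity vehicle routing on undirected planar graphs. Their embedding distorts distances, so it does not preserve hard deadlines.

In this paper we prove three results for the single-speed model.

1. **With one start, local search is an approximation scheme** (Theorems 4.1 and 4.2). The network may be any directed graph excluding a fixed minor, and every deadline is met exactly. The error is an $\varepsilon$ fraction of the fuel that the optimum saves by following. On the planar instances that Larsson et al. proved hard, the algorithm obtains a $1-\varepsilon$ fraction of the maximum savings.

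2. **With different starts, the planar problem is APX-hard**, even without deadlines (Theorem 3.1). The difference observed in the experiments therefore has a counterpart in worst-case complexity.

3. **With different starts, the ratio $1/\eta$ can still be improved** (Theorem 5.1). Here we assume fixed $\eta$, no deadlines, and a symmetric planar network, and we allow an additive error per truck of $\varepsilon$ times the longest trip. The ratio is $(1+\eta)/(2\eta)$. It drops to 1 for depot-based fleets with enough trucks per depot.

The use of separators to analyze local search is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012); see also Cohen-Addad et al. (2019). The obstacle in our setting is that a local and a global optimum can cross each other arbitrarily often. However, at a crossing, the path that arrives first can replace the beginning of the other without delaying anyone. We combine this observation with sampling in the style of Clarkson and Shor (1989). After paying for a few sampled paths, the parts of the routings that still matter have a sparse intersection graph.

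Section 2 gives the model and the tools we use. Section 3 proves the hardness result. Sections 4 and 5 treat shared and different starts, respectively, and Section 6 discusses what remains open.

## 2. Background

The road network is a directed graph $G=(V,E)$ with positive integer lengths $w(e)$. Planarity, minors, and connected vertex sets refer to the underlying undirected graph. The network is *symmetric* if every edge has a reverse edge of equal length. We choose units so that driving alone over $e$ takes $w(e)$ time and $w(e)$ fuel. The factor $\eta\in(0,1)$ is rational, and $\beta=1-\eta$.

### 2.1. Definitions

**Definition 1.** An *edge traversal* $(e,t)$ consists of an edge and a starting time. A *truck path* is a sequence of traversals $(e_j,t_j)$ whose edges form a walk, with $t_1\ge0$ and $t_{j+1}\ge t_j+w(e_j)$. For a path or a set of traversals, $w(\cdot)$ denotes total length.

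**Definition 2.** Each of $N$ trucks has a start $s_i$, a destination $d_i\ne s_i$, and a deadline $\tau_i\ge\operatorname{dist}(s_i,d_i)$. A *routing* gives each truck a path from $s_i$ to $d_i$ that finishes by time $\tau_i$. An instance is *same-start* if all $s_i$ equal one vertex $s$, and *unlimited* if all deadlines are infinite.

**Definition 3.** For a routing $S$, let $W(S)$ be the sum of its path lengths and $U(S)$ its set of distinct traversals. The distance driven behind other trucks is $F(S)=W(S)-w(U(S))$. The *fuel cost* is

$$C(S)=\eta W(S)+\beta w(U(S))=W(S)-\beta F(S).$$

We call $\beta F(S)$ the *gross savings*. We also write $C_\gamma(S)=W(S)-\gamma F(S)$, so that $C=C_\beta$. The minimum cost is $\mathrm{OPT}$, and $\mathrm{OPT}(R)$ is the minimum cost of routing only the trucks in a set $R$.

**Note 1.** *With $D=\sum_i\operatorname{dist}(s_i,d_i)$, we have $\eta D\le\mathrm{OPT}\le D$. Every routing satisfies $\beta F(S)\le(\beta/\eta)C(S)$. Combining routings of disjoint sets of trucks costs at most the sum of their costs. The length of a path is at most its finish time.*

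### 2.2. Basic Results

**Definition 4.** A *tree routing* of a same-start instance is one in which all trucks leave at time 0, never wait, and follow a common arborescence rooted at $s$.

A tree routing $L$ is described by a *branching tree*. This is a rooted tree whose leaves are the trucks and whose $N-1$ internal nodes each have two children. We reserve the word *node* for this tree.

Each node $v$ has a location $x_v\in V$, with $x_i=d_i$ for a leaf $i$. Its *segment* $\sigma_v$ is the part of $L$ from its parent's location to $x_v$. The root's segment begins at $s$. Segments may be empty, and they partition $U(L)$. Let $L_v$ be the timed path from $s$ to $x_v$, let $t_v=w(L_v)$, and let $n_v$ count the leaves at or below $v$.

Truck $i$ shares an initial part of its path of length $a_i=t_i-w(\sigma_i)$. The subtree at $v$ has $n_v-1$ internal nodes, so

$$F(L)=\sum_v(n_v-1)w(\sigma_v)=\sum_{v\text{ internal}}t_v,\qquad \sum_i a_i\le2F(L). \tag{1}$$

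**Theorem 2.1.** *A same-start routing can be converted in polynomial time into a tree routing without increasing $W$ or $w(U)$. For fixed $k$, an optimal same-start routing of $k$ trucks can be found in polynomial time.*

*Proof.* For the first claim, use a shortest-path arborescence of the subgraph formed by the routing's edges. No truck drives farther or finishes later, and each edge carries at most one traversal.

For the second claim, replacing each segment of an optimal tree routing by a shortest path preserves feasibility and does not increase the cost. It therefore suffices to enumerate the branching trees and the locations of their $k-1$ internal nodes. □

We use two separator theorems.

**Theorem 2.2** (Lee, 2017, Theorem 1.1). *For each $h$ there is a constant $c_h$ with the following property. Suppose that $\Gamma$ is the intersection graph of $n\ge2$ connected vertex sets in a $K_h$-minor-free graph, and that $\Gamma$ has $m$ edges. Deleting at most $c_hm^{2/3}$ vertices of $\Gamma$ leaves components of size at most $2n/3$.*

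Lee proves the stronger bound $O_h(\sqrt m)$. For planar graphs, the earlier bound of Matoušek (2014) also suffices. Empty sets may be included as isolated vertices.

**Theorem 2.3** (Lipton and Tarjan, 1979; Thorup, 2004). *Given a connected planar graph, a rooted spanning tree, and nonnegative vertex weights, one can find in polynomial time three tree paths from the root whose deletion leaves components of at most half the total weight.*

## 3. APX-Hardness

The planar reduction of Larsson et al. uses deadlines. The following reduction needs none. Like the Steiner forest reduction of Bateni et al. (2011), it attaches many small gadgets to a few common vertices.

**Theorem 3.1.** *For every fixed $\eta\in(0,1)$, the unlimited platooning problem is APX-hard on symmetric series-parallel networks with unit lengths, even if $\operatorname{dist}(s_i,d_i)\le3$ for all $i$.*

*Proof.* Vertex cover on cubic graphs is APX-hard (Alimonti and Kann, 2000). Take a cubic graph with $n$ vertices, $m=3n/2$ edges, and minimum cover size $\kappa\ge n/2$.

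Create vertices $x,y$ and, for each vertex $z$ of the cubic graph, a two-way path $x,u_z,v_z,y$. Put $M=\lceil\beta/(2\eta)\rceil$. Create $M$ trucks for each of the following trips:

- the four *short trips* $(x,u_z)$, $(u_z,x)$, $(v_z,y)$, $(y,v_z)$, for every $z$;
- the *long trip* $(u_z,v_{z'})$, for every edge $zz'$, oriented arbitrarily.

A long trip has exactly two walks of length three, namely $u_z,v_z,y,v_{z'}$ and $u_z,x,u_{z'},v_{z'}$. The network is bipartite, so every detour adds length at least two. Set

$$C_0=\eta M(4n+3m)+4\beta n.$$

Given a vertex cover $X$, run all edges $(u_z,x)$ at time 0 and all edges $(x,u_z)$ at time 1. Run $(u_z,v_z)$ for $z\in X$ at time 2, all edges $(v_z,y)$ at time 3, and all edges $(y,v_z)$ at time 4. Every truck has a shortest path among these traversals. The cost is at most $C_0+\beta|X|$.

Conversely, given a routing $S$, let $X$ contain those $z$ for which $(u_z,v_z)$ is used. For each short trip, either its edge is used, contributing $\beta$, or its trucks make detours contributing at least $2\eta M\ge\beta$. Each edge $zz'$ not covered by $X$ also forces detours contributing at least $\beta$. Adding one endpoint of each uncovered edge to $X$ therefore gives a cover of size at most $(C(S)-C_0)/\beta$.

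Hence $\mathrm{OPT}=C_0+\beta\kappa$. Since $C_0=O_\eta(\kappa)$, a $(1+\varepsilon)$-approximate routing gives a $(1+O_\eta(\varepsilon))$-approximate cover. □

## 4. Local Search - Shared Starting Node

The local search of Larsson et al. reroutes one truck at a time. Ours removes up to $k$ trucks and routes them optimally on their own.

**Definition 5.** Let $L-R$ be the routing $L$ without the trucks in $R$, and put

$$g_k(L)=\max_{|R|\le k}\big(C(L)-C(L-R)-\mathrm{OPT}(R)\big).$$

The empty set shows that $g_k(L)\ge0$. We call $L$ *$k$-stable* if $g_k(L)=0$.

Every routing that cannot be improved by changing at most $k$ paths is $k$-stable.

**Theorem 4.1.** *For every $h$ and $\varepsilon\in(0,1)$ there is $k=2^{O_h(1/\varepsilon)}$, independent of $\eta$, with the following property. In a same-start instance with arbitrary deadlines on a directed $K_h$-minor-free network, every tree routing $L$ and every routing $S$ satisfy*

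$$C(L)-\varepsilon\beta F(L)\le C(S)+\varepsilon\beta F(S)+3Ng_k(L).$$

In particular, for fixed $\eta$ and small $\varepsilon$, every $k$-stable tree routing costs at most $(1+O(\varepsilon))\mathrm{OPT}$.

**Theorem 4.2.** *Fix $h$ and $\varepsilon\in(0,1)$. For same-start instances with arbitrary deadlines on directed $K_h$-minor-free networks, a deterministic local search finds in polynomial time a routing $L$ such that*

$$C(L)\le C(S)+\varepsilon\beta F(S)\qquad\text{for every routing }S.$$

*For fixed $\eta$ this gives a polynomial-time approximation scheme. If $\tau_i=\operatorname{dist}(s,d_i)$ for all $i$, then also $D-C(L)\ge(1-\varepsilon)(D-\mathrm{OPT})$.*

To prove Theorem 4.1, we begin with the change that replaces $L$ by a good routing. We then divide this change into small changes, each feasible on its own, while losing little of the total gain.

### 4.1. Weights and Crossings

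Set

$$K=\lceil13/\varepsilon\rceil,\quad c_1=8(3+5c_h),\quad r=\lceil(26c_1Ke^K)^5\rceil,\quad k=rK.$$

Fix any $g>g_k(L)$. By Theorem 2.1, some tree routing $O$ minimizes $C_{(1-\varepsilon)\beta}$ over all routings. Let $O_i$ be the path of truck $i$ in $O$, let $o_i$ be its length, and let $b_i$ be the length of its shared part. Replacing $O_i$ by a shortest path decreases $F(O)$ by at most $b_i$. The choice of $O$ therefore implies

$$o_i\le\operatorname{dist}(s,d_i)+\beta b_i\le t_i+\beta b_i. \tag{2}$$

All nodes below belong to the branching tree of $L$. Give them the positive weights

$$\omega_v=t_v+g/\beta\quad(v\text{ internal}),\qquad \omega_i=a_i+b_i+g/\beta\quad(i\text{ a leaf}).$$

Applying (1) to $L$ and $O$ gives

$$\Omega:=\sum_v\omega_v\le3F(L)+2F(O)+2Ng/\beta. \tag{3}$$

A trip may be much longer than its weight. The next lemma controls the late parts of such trips.

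**Lemma 4.3.** *Let $i\ne j$, $P\in\{L_i,O_i\}$, and $Q\in\{L_j,O_j\}$. If $P$ and $Q$ reach a common vertex at times $t$ and $t'$, then $\min(t,t')\le\omega_i+\omega_j$.*

*Proof.* Suppose $t\le t'$. Send truck $i$ along $P$. Let truck $j$ accompany it to the common vertex, wait, and continue along $Q$. Both deadlines are met, and (2) gives

$$\mathrm{OPT}(\{i,j\})\le t_i+t_j+\beta(b_i+b_j)-\beta t.$$

Removing these trucks from $L$ saves at least $t_i+t_j-\beta(a_i+a_j)$. Thus $g\ge\beta(t-a_i-a_j-b_i-b_j)$, which proves the claim. □

### 4.2. Plans

A plan discards some segments of $L$ and supplies the paths needed to do without them.

**Definition 6.** A *plan* $\Pi$ consists of a nonempty set $A$ of nodes and the following truck paths from $s$.

- Each leaf $i\in A$ has a *route* to $d_i$ that finishes by time $o_i$.
- For each $v\in A$ and each child $u\notin A$, there is a *feeder*. It ends at a vertex of $\sigma_u$, endpoints included, no later than $L_u$ reaches that vertex. A feeder may be empty.

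Let $U(\Pi)$ be the set of traversals on these paths, and define

$$\operatorname{gain}(\Pi)=\beta\sum_{v\in A}w(\sigma_v)+\eta\sum_{\text{leaves }i\in A}(t_i-o_i)-\beta w(U(\Pi)).$$

Call a node *light* if $n_v\le K$.

**Lemma 4.4.** *A plan with at most $r$ nodes, all light, has gain at most $g$.*

*Proof.* Let $A^+$ consist of $A$ and its descendants, and let $R$ be the set of leaves in $A^+$. Then $|R|\le k$. Only trucks in $R$ use the segments of $A^+$, so

$$C(L)-C(L-R)\ge\eta\sum_{i\in R}t_i+\beta\sum_{v\in A^+}w(\sigma_v).$$

Route each $i\in R\cap A$ as the plan prescribes. For $i\in R\setminus A$, let $v$ be its lowest ancestor in $A$, and let $u$ be the child of $v$ toward $i$. Truck $i$ takes the feeder for $u$, waits if necessary, and continues along $L_i$. It finishes by time $t_i$.

These paths use only $U(\Pi)$ and the segments of $A^+\setminus A$. Hence

$$\mathrm{OPT}(R)\le\eta\sum_{i\in R\cap A}o_i+\eta\sum_{i\in R\setminus A}t_i+\beta w(U(\Pi))+\beta\sum_{v\in A^+\setminus A}w(\sigma_v).$$

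Subtraction gives $\operatorname{gain}(\Pi)\le g_k(L)$. □

We first separate nodes of very different weights. For $\theta\in[0,K)$, partition the light nodes into *bands* according to the value of $\lfloor(\ln\omega_v+\theta)/K\rfloor$. The *initial plan* of a band has that band as its node set. It uses $O_i$ as the route of leaf $i$, and $L_v$ as the feeder for any child of $v$ outside the band.

**Lemma 4.5.** *For some $\theta$, the initial plans have total gain at least*

$$C(L)-C(O)-\beta F(L)/K-3\beta\Omega/K.$$

*Proof.* By (1), the segments of nodes that are not light have total length at most $F(L)/K$.

List the trucks from left to right in a branching tree of $O$. Call two light nodes *neighbors* if they are consecutive trucks in this list, or are parent and child in the branching tree of $L$. Each node has at most three neighbors.

Let $\lambda_i$ be the length shared in $O$ by truck $i$ and its predecessor, with $\lambda_i=0$ for the first truck. Then $w(U(O))=\sum_i(o_i-\lambda_i)$. Within its band, truck $i$ adds at most $o_i-\lambda_i$ to the union of the routes if its predecessor is in that band. Otherwise it adds at most $o_i$.

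The quantity $\lambda_i$ is at most the weight of either truck. Likewise, a feeder $L_v$ for a child $u$ has length $t_v\le\min(\omega_v,\omega_u)$. Children of light nodes are light, so

$$\sum_\Pi w(U(\Pi))\le w(U(O))+\sum_{\substack{\text{neighbors }u,v\\\text{in different bands}}}\min(\omega_u,\omega_v).$$

Choose $\theta$ uniformly. Neighbors of weights $\omega\le\omega'$ are separated with probability at most $\ln(\omega'/\omega)/K$. Since $\omega\ln(\omega'/\omega)\le\omega'$, the last sum has expectation at most $3\Omega/K$. Every leaf is light, so summing the gains proves the lemma. □

### 4.3. Splitting a Plan

Fix a band $\mathcal B$, and put $\Theta=2\max_{v\in\mathcal B}\omega_v$. The *points* of a truck path from $s$ are $(s,0)$ and the pairs $(x,t)$ such that one of its traversals ends at $x$ at time $t$. A point is *early* if $t\le\Theta$, and *late* otherwise.

**Definition 7.** A plan with $A\subseteq\mathcal B$ is *regular* if:

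- every late point of the route of a leaf $i$ is a point of $O_i$;
- feeders have only early points;
- every feeder for a node $u\notin\mathcal B$ ends at the first vertex of $\sigma_u$.

The initial plan is regular. The following lemma is the only step that uses the excluded minor.

**Lemma 4.6.** *Let $\Pi$ be a regular plan with $n\ge2$ nodes. Its node set can be partitioned into two sets of size at most $2n/3$ that carry regular plans $\Pi_1,\Pi_2$ with*

$$\operatorname{gain}(\Pi_1)+\operatorname{gain}(\Pi_2)\ge\operatorname{gain}(\Pi)-c_1\beta\Theta n^{4/5}.$$

*Proof.* **Probes.** Give each $v\in A$ two sequences of points, called its *probes*.

- A leaf $i$ has the points of its route in reverse order, and the one-point sequence $(d_i,t_i)$.
- An internal node $v$ has one probe for each child $u$. This probe starts at $(x_v,t_v)$ and follows the points of $L_u$ forward. If $u\in A$, it ends at $(x_u,t_u)$. Otherwise it goes as far as the last vertex of the feeder, and then lists the feeder's points in reverse order.

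Both probes start at the vertex $x_v$. Consecutive vertices on a probe are equal or adjacent. Internal nodes of $\mathcal B$ have times at most $\Theta$, so regularity gives the following fact.

$(\ast)$ Every late point on a probe of $v$ is a point of $L_i$ or $O_i$, for a leaf $i\in\mathcal B$ that equals $v$ or is a child of $v$.

The *supply paths* of a leaf $i$ are $L_i$ and its route. Those of an internal node are the paths $L_u$ of its children and their feeders, where present. Truncate each supply path at its last early point. A node then has at most four supply paths, each of length at most $\Theta$.

A node *serves* $(x,t)$ if one of its supply paths reaches $x$ by time $t$. Every node serves all early points on its own probes. A set of nodes serves the points that its members serve. By convention, it always serves $(s,0)$, using the empty path.

For $X\subseteq A$, the *live part* of a probe is its longest initial part containing no point served by $X$. Let $Z_v$ be the set of vertices in the live parts of the probes of $v$. This set is empty or connected. Let $\Gamma$ be the intersection graph of the sets $Z_v$, for $v\in A$.

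**Sampling.** Include each node in $X$ independently with probability $p=n^{-1/5}$. For a fixed probe, order the nodes that serve any of its points by the first position they serve. The $j$th node can serve a live point only if none of the first $j$ nodes belongs to $X$. The expected number of nodes serving a live point of this probe is therefore at most

$$\sum_{j\ge1}(1-p)^j\le1/p.$$

Consider an edge $vv'$ of $\Gamma$, witnessed by live points $(x,t)$ of $v$ and $(x,t')$ of $v'$, with $t'\le t$. If $t'\le\Theta$, then $v'$ serves a live point of $v$. Otherwise both points are late. By $(\ast)$ and Lemma 4.3, they belong to the same truck, so $v$ and $v'$ are a leaf and its parent.

Thus $\Gamma$ has at most $2n/p+n\le3n^{6/5}$ edges in expectation. By Markov's inequality, we can fix $X$ with $|X|\le3n^{4/5}$ for which $\Gamma$ has at most $9n^{6/5}$ edges.

Theorem 2.2 gives a separator $Y$ with $|Y|\le5c_hn^{4/5}$. Group the components of $\Gamma-Y$ and the individual nodes of $Y$ into sets $A_1,A_2$ of size at most $2n/3$. To do so, add these items to $A_1$ in decreasing order of size until $|A_1|\ge n/3$. Every edge of $\Gamma$ between $A_1$ and $A_2$ has an end in $Y$. Put $X'=X\cup Y$.

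**The new plans.** Each route or feeder required for $A_1$ or $A_2$ has a corresponding probe. We claim that this probe contains a point served by $X'$. If the route or feeder existed in $\Pi$, the probe ends at $(s,0)$, and the claim holds.

The other case is a parent $v$ and child $u$ in different parts. If either lies in $Y$, it serves the early point $(x_v,t_v)$. If neither lies in $Y$, then $Z_v\cap Z_u=\emptyset$. Were the whole probe live, the point $(x_u,t_u)$ would be live for both nodes, contradicting this disjointness. The claim follows.

Take the first point $(x,t)$ of the probe that $X'$ serves. Let $P$ be a prefix of a supply path of $X'$, or the empty path, that reaches $x$ by time $t$.

- If this point is in the forward part of the probe, use $P$ as the feeder.
- Otherwise, follow $P$ and then *retain* the traversals of the old route or feeder that come after this point.

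All timing requirements hold. The points of $P$ are early, and a feeder for a node outside $\mathcal B$ keeps its last vertex. Both new plans are therefore regular.

**The gain.** No traversal is retained in both plans. To see this, suppose that $v\in A_1$ and $v'\in A_2$ both retain a traversal ending at $(x,t)$. On both probes, this point precedes every point served by $X'$. It is thus live, so $v$ and $v'$ are adjacent in $\Gamma$.

If the point is early, both nodes serve it. Neither can then belong to $X'$, contradicting the choice of the partition. If the point is late, both nodes are leaves and the point lies on $O_v$ and $O_{v'}$. This contradicts Lemma 4.3.

All other traversals of the new plans lie on supply paths of $X'$. Consequently,

$$w(U(\Pi_1))+w(U(\Pi_2))\le w(U(\Pi))+8\Theta|X'|\le w(U(\Pi))+c_1\Theta n^{4/5}.$$

The remaining terms of the gain are additive over the nodes. □

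### 4.4. Proofs of the Main Theorems

*Proof of Theorem 4.1.* Start with the plans of Lemma 4.5. As in the recursive divisions of Frederickson (1987), split each plan until all plans have at most $r$ nodes.

Charge the loss in a split equally to the nodes of the plan being split. A node $v$ pays at most $c_1\beta\Theta n^{-1/5}$ when its plan has size $n>r$. Successive sizes shrink by a factor of at least $3/2$, and $\Theta\le2e^K\omega_v$. The total charge to $v$ is at most

$$c_1\beta\Theta r^{-1/5}\sum_{j\ge0}(2/3)^{j/5}\le26c_1e^K\beta\omega_vr^{-1/5}\le\beta\omega_v/K.$$

There are at most $2N$ final plans, each of gain at most $g$ by Lemma 4.4. Using (3), we obtain

$$
\begin{aligned}
C(L)-C(O)&\le2Ng+\beta F(L)/K+4\beta\Omega/K\\
&\le(2+8/K)Ng+\beta\big(13F(L)+8F(O)\big)/K\\
&\le3Ng+\varepsilon\beta\big(F(L)+F(O)\big).
\end{aligned}
$$

The choice of $O$ gives $C(O)+\varepsilon\beta F(O)\le C(S)+\varepsilon\beta F(S)$. Letting $g$ decrease to $g_k(L)$ completes the proof. □

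To remove the term involving $F(L)$, the search slightly undervalues the benefit of following.

*Proof of Theorem 4.2.* We may assume that $\varepsilon$ is rational. Put $\delta=\varepsilon/2$ and $\gamma=\beta/(1+\delta)$. Take $k$ from Theorem 4.1 with accuracy $\delta/2$. Let $q$ be a common denominator of $\gamma$ and $(1-\delta)\gamma$.

**Algorithm 1: Local search**

1. Start with a shortest-path tree routing $L$.
2. Repeat $\lceil6N\ln(qD)\rceil+1$ times, measuring costs by $C_\gamma$:
   - find a set $R$ attaining $g_k(L)$;
   - replace the paths of $R$ by an optimal routing of $R$ alone;
   - convert the result into a tree routing.
3. Return the routing of least true cost $C$ among those encountered.

The running time is polynomial by Theorem 2.1. Let $Z=\min_SC_{(1-\delta)\gamma}(S)$. Theorem 4.1, applied with $\gamma$ in place of $\beta$, gives

$$\tfrac12\big(C_\gamma(L)+C(L)\big)=C_{(1+\delta/2)\gamma}(L)\le Z+3Ng_k(L).$$

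While $C(L)>Z$, the excess $C_\gamma(L)-Z$ is positive, and the next iteration reduces it by at least a $1/(6N)$ fraction. The excess starts at no more than $D$ and is always a multiple of $1/q$. Some routing encountered must therefore satisfy $C(L)\le Z$.

Since $(1-\delta)\gamma\ge(1-\varepsilon)\beta$, we have $Z\le C(S)+\varepsilon\beta F(S)$ for all $S$. Note 1 gives the approximation scheme. With tight deadlines, every routing has $W(S)=D$, so its gross savings equal $D-C(S)$. This gives the last claim. □

**Note 2.** *Suppose that each platoon divides its fuel bill equally. A set $R$ then pays at least $C(L)-C(L-R)$. A tree routing is therefore $k$-stable whenever no group of at most $k$ trucks can lower its total bill by leaving.*

**Note 3.** *The number $k$ must grow as $\varepsilon$ decreases. Take an edge $(s,z)$ of length $\ell$, edges $(z,d_i)$ of length 1, and edges $(s,d_i)$ of length $1+\eta\ell+\beta\ell/k$. Choose $\ell$ to make these integers, and impose no deadlines. Driving directly is $k$-stable and saves nothing. Driving together through $z$ is cheaper by $\beta\ell(N/k-1)$ and has gross savings $\beta\ell(N-1)$. Thus Theorem 4.1 requires $k\ge1/\varepsilon$, and it would be false with savings measured after detours.*

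## 5. Approximation - Different Starting Nodes

We now consider unlimited instances on connected symmetric planar networks. Let $\Lambda=\max_i\operatorname{dist}(s_i,d_i)$.

**Theorem 5.1.** *Fix $\eta$ and $\varepsilon>0$. There are a constant $c$ and randomized polynomial-time algorithms with the following guarantees for unlimited instances on connected symmetric planar networks.*

*(a) The expected cost is at most*

$$\min\Big\{\frac{1+\eta}{2\eta}\,\mathrm{OPT},\ \min_SC_{\beta/4}(S)\Big\}+\varepsilon N\Lambda.$$

*(b) If every trip starts or ends in a given set of at most $N/c$ depots, the expected cost is at most $\mathrm{OPT}+\varepsilon N\Lambda$.*

**Note 4.** *If the longest trip is within a fixed multiple of the average, then $N\Lambda=O(\mathrm{OPT})$, and the additive errors become multiplicative. For $\eta=0.9$, the ratio in (a) approaches $1.056$, compared with $1.111$ for shortest paths. Unless P = NP, Theorem 3.1 rules out a deterministic guarantee like (b) without the depot assumption.*

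We construct a cheap timetable of platoons that carries the middle of each trip. The ends of the trips lie in cells containing few endpoints, where exact optimization is possible. The construction uses shifting (Baker, 1994) and portals on separator paths (Thorup, 2004).

### 5.1. Trunks and Cells

Put $\ell=\Lambda/\eta$. If a routing minimizes $C_\gamma$ for some $0\le\gamma\le\beta$, all its paths have length at most $\ell$. Indeed, deleting a path $P$ saves at least $\eta w(P)$, while inserting a shortest path costs at most $\Lambda$.

Let $K$ and $J$ be positive integer constants, chosen below. Put $B=K\ell$ and $c=2^J$. Fix a vertex $z$, and choose $\theta$ uniformly from $\{0,\ell,\dots,(K-1)\ell\}$. Partition the vertices into *rings* by the value of $\lfloor(\operatorname{dist}(z,v)+\theta)/B\rfloor$.

Set truck $i$ aside if $\operatorname{dist}(z,s_i)+\theta$ is within $\ell$ of a multiple of $B$. These trucks take shortest paths, at expected total cost at most $3N\Lambda/K$. For each remaining truck, every walk of length at most $\ell$ from its start stays in one ring.

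Fix a shortest-path tree from $z$. For each ring, delete the outer rings and contract the inner ones into a root. The first ring uses $z$ as its root. The result is planar and has a spanning tree whose root paths have length less than $B$ within the ring.

Give each vertex weight equal to the number of trip endpoints there. In case (b), add $2^J$ at each depot. The total weight is at most $3N$.

Define *regions* recursively, starting with the components of the rings. A region of weight less than $2^J$ is a *cell* and is not divided. For any other region $Z$, apply Theorem 2.3 to its ring with all weights outside $Z$ set to zero. Delete the three paths from $Z$. The remaining components are its children, each of at most half its weight.

A region is a component of its ring after the root paths chosen for its ancestors are deleted. Those paths remove an initial part of any other root path, so a root path meets the region in at most one subpath. The vertices deleted from $Z$ can thus be partitioned into at most three paths, each shorter than $B$. We call these the *trunks* of $Z$. Every vertex of the ring outside $Z$ and adjacent to it lies on a trunk of an ancestor. Every depot lies on a trunk.

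A divided region and its trunks have *level* $j$ if the region's weight lies in $[2^j,2^{j+1})$. Regions of level $j$ are disjoint, so there are at most $3N/2^j$ of them. There are at most $9N/2^j$ trunks of higher levels. Contracting these disjoint connected sets gives a planar graph. Hence there are only $O(N/2^j)$ adjacent pairs consisting of a level-$j$ region and a higher trunk.

### 5.2. The Timetable

On each trunk, choose $O(2^{j/3})$ *$j$-portals* so that every vertex is within distance $B2^{-j/3}$ of one along the trunk. For each level-$j$ region $Z$, connect every $j$-portal on its trunks to every $j$-portal on its own trunks and on adjacent higher trunks. Use shortest paths, keep those of length at most $3B$, and call them *level-$j$ links*.

The *timetable* runs the following paths one after another.

1. For increasing $j$, run the level-$j$ trunks in both directions, and then the level-$j$ links.
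2. For decreasing $j$, run the level-$j$ links in reverse, and then the level-$j$ trunks in both directions.

Its total length is

$$\sum_{j\ge J}O\big(N2^{-j}\cdot2^{2j/3}B\big)=O(NB2^{-J/3}). \tag{4}$$

Let $\operatorname{ride}(x,y)$ be the least length of a truck path from $x$ to $y$ that uses only timetable traversals, with $\operatorname{ride}(x,x)=0$. These values can be computed by scanning the timetable in order.

**Lemma 5.2.** *If a walk of length $\lambda\le\ell$ within a ring joins trunk vertices $x$ and $y$, then $\operatorname{ride}(x,y)\le\lambda+O(B2^{-J/3})$.*

*Proof.* Let $Z^*$ be the smallest region containing the walk. The walk meets the trunks of $Z^*$. Let $x^*$ and $y^*$ be its first and last visits to them.

Mark $x$. Whenever the current mark lies on a trunk of a region $Z\ne Z^*$, mark the next vertex of the walk outside $Z$. This vertex lies on an adjacent trunk of a higher level and occurs no later than $x^*$. The process ends at $x^*$. Proceed in the same way backward from $y$ to $y^*$.

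The levels of the marks strictly increase up to $x^*$ and strictly decrease after $y^*$. For two consecutive marks, let $j$ be the smaller level. Replace the walk between them by the link between their nearest $j$-portals. That link exists because its length is at most $\ell+2B\le3B$. Join successive links, and the endpoints $x,y$, by moving along trunks.

The timetable offers these movements in the required order. Each replacement adds at most $4B2^{-j/3}$, and each level is used at most twice. Summing over $j\ge J$ proves the lemma. □

### 5.3. Routing the Ends

*Proof of Theorem 5.1.* Give each remaining truck an *active end*. In case (a), choose its start or destination independently with equal probability. In case (b), choose an end whose opposite end is a depot. Trucks with active ends in the same cell form a *group*. A truck whose active end lies on a trunk forms its own group. Each group has at most $2^J$ trucks.

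A truck with an active start drives a *local part* from $s_i$ to some vertex $x$. It then rides the timetable and finishes alone. For the last two stages, charge it

$$\min_y\big(\eta\operatorname{ride}(x,y)+\operatorname{dist}(y,d_i)\big).$$

A truck with an active destination first drives alone, then rides to some vertex $y$, and finishes with a local part. Charge it

$$\min_x\big(\operatorname{dist}(s_i,x)+\eta\operatorname{ride}(x,y)\big).$$

For each group, minimize the joint fuel cost of its local parts plus these charges. This is a shortest-path problem whose states list the positions of the trucks, as in the token game of Feldman and Ruhl (2006). A step moves $\nu\ge1$ trucks from one vertex over an edge $e$, at cost $(\eta\nu+\beta)w(e)$. The charges are costs on the initial and final states. Steps can be executed consecutively, and any choice of local parts gives a sequence of steps by sorting its traversals by time. There are at most $|V|^{2^J}$ states.

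Schedule the fleet in five phases: the initial solo drives, one run of the timetable, all local parts, a second run of the timetable, and the final solo drives. This is feasible because there are no deadlines. The cost for the remaining trucks is at most the sum of the group optima plus twice the length in (4).

To bound the group optima, let $S$ minimize $C_\beta$ or $C_{\beta/4}$, and consider the path of a remaining truck. If it meets no trunk, it lies in one cell, and we use all of it as the local part. Otherwise, cut it at its first and last trunk vertices. Use the outer part at the active end as the local part, replace the middle using Lemma 5.2, and drive the other outer part alone.

Each edge of a local part has one end in the group's cell and its other end in that cell or on a trunk. Local parts of different groups therefore share no edge.

The trucks set aside, the timetable, and the detours of Lemma 5.2 together contribute at most

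$$3N\Lambda/K+O(NB2^{-J/3})$$

in expectation. Choose $K$, and then $J$, so that this is at most $\varepsilon N\Lambda$.

It remains to account for each traversal of $S$. If it carries $\nu$ trucks over an edge $e$, it contributes at most $(\eta\nu+\beta\xi)w(e)$. Here $\xi$ counts the trucks that now drive it alone, plus one if it belongs to any local part.

In case (b), all solo parts are empty because depots lie on trunks. Thus $\xi\le1$, and the contributions sum to at most $C(S)$.

In case (a), each truck drives the traversal alone with probability at most $1/2$. Therefore

$$\eta\nu+\beta\,\mathbb E\xi\le\eta\nu+\beta(\nu/2+1)\le\frac{1+\eta}{2\eta}(\eta\nu+\beta).$$

Summing gives the first bound.

For the second bound, suppose first that the traversal lies in an outer part of all $\nu$ paths. Then $\mathbb E\xi=\nu/2+1-2^{-\nu}$. Otherwise $\mathbb E\xi\le(\nu-1)/2+1$. Both expressions are at most $\nu-(\nu-1)/4$ for every integer $\nu\ge1$. The expected contributions consequently sum to at most $C_{\beta/4}(S)$. □

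## 6. Conclusion

For single-speed platooning on planar networks, the starting points determine whether the optimum can be approached arbitrarily closely. With one start, rerouting a constant number of trucks at a time suffices, even with one-way roads and hard deadlines. With arbitrary starts, the problem is APX-hard. For unlimited instances on symmetric planar networks whose longest trip is comparable to the average, the shortest-path ratio can nevertheless be improved, and large depot-based fleets admit an approximation scheme.

The constants in our algorithms are large, so these are guarantees of polynomial running time rather than practical methods. The necessary neighborhood size for local search lies between $1/\varepsilon$ and $2^{O(1/\varepsilon)}$. We leave open that gap, the best ratio for different starts, and the cases of several speeds or of two starts with hard deadlines.
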